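# Accumulation sets of proximal algorithms with quasi distances: which world tours are possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Papa Quiroz, Soubeyran and Oliveira studied an inexact proximal algorithm for a coercive objective on $\mathbb R^n$, regularized by a quasi distance that is bounded above by a multiple of the Euclidean distance. We determine all possible sets of accumulation points in this setting, for proximal parameters bounded away from zero and infinity. Call a compact set *long* if its image under some Lipschitz function contains an interval. A compact set with more than one point occurs, for some continuous objective and some such quasi distance, if and only if it is long and nowhere dense. For convex objectives, it occurs if and only if it is long and lies in the boundary of a convex body. The exact algorithm produces the same sets with $C^\infty$ objectives when $n\ge2$ and, in the convex case, when $n\ge3$. In the remaining dimensions it always converges. In particular, accumulation sets can be totally disconnected. We also give a smooth convex coercive function on $\mathbb R^3$ and a symmetric distance for which the exact algorithm diverges.

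**Keywords** Proximal point methods · Quasi distances · Coercivity · Accumulation points · Lipschitz images · Traveler problem

## 1 Introduction

The proximal point method with a quasi distance $q$ seeks a minimizer of $f$ through the iteration

$$x^{k+1}\in\operatorname{arg\,min}\{f(x)+(\lambda_{k+1}/2)\,q^2(x^k,x):x\in\mathbb R^n\}.\tag{1.1}$$

The Euclidean choice of $q$ gives the method of Martinet (1970). Other choices model costs of moving that depend on the place and on the direction.

Moreno et al. (2011) proved that bounded sequences generated by (1.1) converge under a Kurdyka–Łojasiewicz inequality, and Bento and Soubeyran (2015) treated an inexact version. In both works $q$ is comparable to the Euclidean distance from above and from below.

In 2023, Papa Quiroz et al. (2023) replaced the Kurdyka–Łojasiewicz inequality by coercivity, allowed summable errors, and kept only the upper bound

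$$q(x,y)\le\beta\|x-y\|.\tag{1.2}$$

They showed that accumulation points are critical when $f$ is continuous on its domain, and optimal when $f$ is convex. Here we ask what more can be said about the set $\Omega$ of accumulation points under their hypotheses.

The classical answer is Ostrowski's (1966) theorem: a bounded sequence with $\|x^{k+1}-x^k\|\to0$ has a connected accumulation set. Circles do occur for nonconvex problems, see Absil et al. (2005) for gradient flows and Bauschke and Noll (2013) for alternating projections. For smooth convex functions, Bolte and Pauwels (2022) constructed divergent exact line search, block coordinate and Bregman sequences. These examples do not concern (1.1), which converges for convex coercive $f$ when $q$ is Euclidean.

We show that, under (1.2), connectedness must be replaced by a metric property. A compact set is *long* if its image under some real Lipschitz function contains a nondegenerate interval. Let $\{\lambda_k\}$ be bounded away from $0$ and $+\infty$, and let $K\subset\mathbb R^n$ be compact with more than one point. Then $\Omega=K$ for some proper, lower semicontinuous, coercive $f$ and some quasi distance satisfying (1.2) exactly in the following cases.

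| Algorithm | Further condition on $f$ | Necessary and sufficient condition |
|---|---|---|
| inexact | continuous on its domain | $K$ is long and nowhere dense |
| inexact | convex | $K$ is long and lies in the boundary of a convex body |
| exact | none | $n\ge2$, and $K$ is long and nowhere dense |
| exact | convex | $n\ge3$, and $K$ is long and lies in the boundary of a convex body |

In every row $f$ can be taken of class $C^\infty$. The quasi distance is built from $K$.

Let us compare this with Papa Quiroz et al. (2023). Their subsequential convergence cannot be improved to convergence, even with no errors, a smooth convex objective and a symmetric $q$ (Example 6.1). It can be so improved when the critical set contains no long set, and for the exact algorithm on the line or, with convex $f$, in the plane.

Moreover, their Proposition 4.1(iv), which would make $\Omega$ connected, is false: a segment together with an isolated point already occurs as $\Omega$. Its proof uses the reverse of (1.2). Their criticality theorem can be proved without it (Corollary 3.1).

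Section 2 collects the tools, and Sect. 3 states the problem and proves the necessary conditions. Section 4 realizes the admissible sets with the inexact algorithm. Sections 5 and 6 treat the exact algorithm for general and for convex functions. Section 7 interprets the results for the traveler problem, and Sect. 8 concludes.

## 2 Basic facts

We write $|E|$ for the Lebesgue outer measure of $E\subset\mathbb R$, $\operatorname{bd}$ for the boundary, and $[t]_+=\max\{t,0\}$. A convex body is a compact convex set with nonempty interior. We use freely that a real Lipschitz function on a subset of $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

### 2.1 Quasi distances

**Definition 2.1** A *quasi distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.

Under (1.2), $q$ is $\beta$-Lipschitz in each variable.

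**Lemma 2.1** *Let $q$ satisfy (1.2) and let $\{x^k\}$ be bounded and divergent. There is a 1-Lipschitz function $\phi$ such that $\{\phi(x^k)\}$ diverges and*

$$\phi(y)-\phi(x)\le q(x,y)/\beta\quad\text{for all }x,y.\tag{2.1}$$

**Proof** Take two distinct accumulation points $a,b$, named so that $q(a,b)>0$, and put $\phi=q(a,\cdot)/\beta$. □

### 2.2 Long sets and Lipschitz functions

**Definition 2.2** A compact set $K\subset\mathbb R^n$ is *long* if $\phi(K)$ contains a nondegenerate interval for some Lipschitz $\phi:\mathbb R^n\to\mathbb R$.

**Example 2.1** A compact set containing a nondegenerate continuum is long. A compact $K\subset\mathbb R$ is long if and only if $|K|>0$; for sufficiency take $\phi(t)=|K\cap(-\infty,t]|$.

In general, long sets have positive one-dimensional Hausdorff measure. The converse, a question going back to Kolmogorov, fails in the plane (Vitushkin et al., 1963). Hausdorff dimension greater than one is sufficient (Keleti et al., 2014, Theorem 1.1).

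**Proposition 2.1** *For each $\delta>0$ there is an integer $M$ with the following property. Every 5-Lipschitz function $H:[0,2]\to\mathbb R$ admits sets $E_1,\dots,E_M\subset[0,2]$ such that $|H([0,2]\setminus\bigcup_iE_i)|\le\delta$ and $|H(y)-H(y')|\ge|y-y'|/M$ whenever $y,y'$ lie in the same $E_i$.*

**Proof** This is a rescaled case of the theorem of Jones (1988); see also Schul (2009), Theorem 1.1. □

### 2.3 Connectedness

**Proposition 2.2** *Let $n\ge2$.*

*(a) A totally disconnected compact set does not disconnect an open ball of $\mathbb R^n$.*

*(b) If $P\subset\mathbb R^n$ is compact and connected, the unbounded component of $\mathbb R^n\setminus P$ has connected boundary.*

*(c) In an open subset of $\mathbb R^n$ or of the sphere $S^n$, finitely many disjoint pairs of distinct points, each pair lying in one component, can be joined by pairwise disjoint smooth embedded arcs.*

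**Proof** For (a) see Hurewicz and Wallman (1941), Theorem IV.4. For (b) see Kuratowski (1968), §57. For (c), choose the arcs successively, since removing a point or a compact smooth arc leaves a domain connected. □

## 3 The problem

We consider $\min\{f(x):x\in\mathbb R^n\}$ under the following assumptions:

**(H₁)** $f$ is proper and lower semicontinuous.

**(H₂)** $f$ is coercive.

**(H₃)** $q$ is a quasi distance satisfying (1.2) for some $\beta>0$.

**(H₄)** $0<\lambda_-\le\lambda_k\le\lambda_+<+\infty$ for all $k$.

The exact iteration (1.1) will be called (EPAQ). The inexact algorithm of Papa Quiroz et al. (2023) is the following.

**IPAQ**

*Initialization:* Fix $x^0$, $\sigma>0$ and a summable sequence of errors $\epsilon_k>0$.

*Main Step:* Find $x^{k+1}$, $g^{k+1}\in\partial_{\epsilon_{k+1}}f(x^{k+1})$ and $u^{k+1}\in\partial q(x^k,\cdot)(x^{k+1})$ with

$$f(x^{k+1})\le f(x^k)-(\lambda_{k+1}/2)\,q^2(x^k,x^{k+1})+\epsilon_{k+1},\tag{3.1}$$

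$$\|g^{k+1}+\lambda_{k+1}q(x^k,x^{k+1})u^{k+1}\|\le\sigma q(x^k,x^{k+1}).\tag{3.2}$$

*Stop Criterion:* Stop if $x^{k+1}=x^k$ or $0\in\partial f(x^{k+1})$.

Here $\partial$ is the limiting subdifferential. The set $\partial_\epsilon f(x)$ consists of the limits, as $x'\to x$ and $f(x')\to f(x)$, of vectors $g$ satisfying

$$f(y)\ge f(x')+\langle g,y-x'\rangle-\epsilon\|y-x'\|+o(\|y-x'\|).$$

For convex $f$ we follow the convex version of the algorithm, called (IPAQ3) in that paper. It uses the Fenchel $\epsilon$-subdifferential of $f$ and the Clarke subdifferential of $q(x^k,\cdot)$.

Exact steps satisfy the Main Step (Papa Quiroz et al., 2023, proof of Theorem 4.1). We consider only infinite runs, and we may assume $x^0\in\operatorname{dom}f$.

**Theorem 3.1** *Assume (H₁)–(H₄), and let a divergent sequence $\{x^k\}$ be generated by (EPAQ) or (IPAQ). Then:*

*(i) $\Omega$ is long;*

*(ii) $\Omega$ is nowhere dense, provided in the case of (IPAQ) that $f$ is continuous on its domain;*

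*(iii) if $f$ is convex, $\Omega$ lies in the boundary of a convex body.*

**Proof** By (3.1), the sequence is bounded, $f(x^k)$ has a limit $\bar f$, and $q(x^k,x^{k+1})\to0$. The compact set $D=\{f\le\bar f\}$ contains $\Omega$. Let $\phi$ be given by Lemma 2.1.

(i) By (2.1), the upward increments of $\phi(x^k)$ tend to zero. Every number between $\liminf\phi(x^k)$ and $\limsup\phi(x^k)$ is therefore an accumulation point of $\{\phi(x^k)\}$, and so belongs to $\phi(\Omega)$.

(ii) and (iii) for (EPAQ). If some $x^k$ were in $D$, all later steps would have $q(x^j,x^{j+1})=0$. Then $\phi(x^j)$ would eventually be nonincreasing and would converge. Hence no iterate is in $D$, and $\Omega\subset\operatorname{bd}D$. This proves (ii). It also proves (iii), because a compact convex set with empty interior lies in a facet of a cube.

(ii) for (IPAQ). Here $f=\bar f$ on $\Omega$. If $\Omega$ had nonempty interior, some iterate would enter that interior and trigger the Stop Criterion.

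(iii) for (IPAQ). Since $\|u^{k+1}\|\le\beta$, (3.2) gives

$$\|g^{k+1}\|\le(\sigma+\lambda_+\beta)\,q(x^k,x^{k+1})\to0.\tag{3.3}$$

The $\epsilon$-subgradient inequality yields $\bar f=\min f$. By the Stop Criterion, $x^k\notin D$ for $k\ge1$, and again $\Omega\subset\operatorname{bd}D$. □

Papa Quiroz et al. (2023) call $\bar x$ a *generalized limiting critical point* if there are $y^j\to\bar x$, $\epsilon_j\to0$ and $g_j\in\partial_{\epsilon_j}f(y^j)$ with $f(y^j)\to f(\bar x)$ and $g_j\to0$.

**Corollary 3.1** *Assume (H₁)–(H₄) and that $f$ is continuous on its domain. If the set of generalized limiting critical points contains no long set, then every run of (IPAQ) converges. This applies when that set has zero one-dimensional Hausdorff measure.*

**Proof** Estimate (3.3) does not use convexity and holds along the whole sequence. Hence every point of $\Omega$ is critical. Apply Theorem 3.1(i). □

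## 4 Accumulation sets of the inexact algorithm

The idea is to climb a Lipschitz function slowly along a Cantor subset of $K$, and to cross the gaps by moves that are free in one direction. Ordering a Cantor set through the endpoints of its gaps is a device of Stralka (1980) in the theory of ordered spaces.

**Lemma 4.1** *Let $K$ be long. There are a totally disconnected compact set $A\subset K$, distinct points $a_-,a_+\in A$ that are not isolated in $K$, a Lipschitz function $\psi$ on $\mathbb R^n$, and a set $G\subset A\times A$ with the following properties.*

*(a) $\psi(a_-)<\psi(x)<\psi(a_+)$ for all $x\notin\{a_-,a_+\}$.*

*(b) $\psi(b)>\psi(a)$ for $(b,a)\in G$. For each $\delta>0$, only finitely many such pairs have $\|b-a\|\ge\delta$.*

*(c) For each $\delta>0$ there is a $\delta$-chain.*

*Here a chain is a list $(\bar a_1,\bar b_1),\dots,(\bar a_r,\bar b_r)$ in $A\times A$ with $\bar a_1=a_-$, $\bar b_r=a_+$ and $(\bar b_l,\bar a_{l+1})\in G$ for $l<r$. It is a $\delta$-chain if $\|\bar b_l-\bar a_l\|<\delta$ for all $l$ and $\sum_l(\psi(\bar b_l)-\psi(\bar a_l))^2<\delta$.*

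**Proof** Let $\phi(K)$ contain an interval $I$, with $\phi$ Lipschitz. For $t\in I$ let $s(t)$ be the lexicographically smallest point of $K\cap\phi^{-1}(t)$. The map $s$ is Borel and injective. By Lusin's theorem it is continuous on a compact set $E\subset I$ with $|E|>0$. After removing a small open neighborhood of the rationals, we may assume that $E$ is nowhere dense.

Put $h(t)=|E\cap(-\infty,t]|-ct$, with $c>0$ so small that $h(\max E)>h(\min E)$. Let $t_+$ be the first maximizer of $h$ on $[\min E,\max E]$, and let $t_-$ be its last minimizer on $[\min E,t_+]$. Then $t_-<t_+$, and $h(t_-)<h(t)<h(t_+)$ for $t_-<t<t_+$. Since $h$ strictly decreases on intervals disjoint from $E$, the points $t_\pm$ are non-isolated points of $E\cap[t_-,t_+]$.

Replace $E$ by $E\cap[t_-,t_+]$. Normalize $h$ affinely so that $h(t_\pm)=\pm1$, and redefine it to be constant on each side of $[t_-,t_+]$. Set

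$$A=s(E),\qquad a_\pm=s(t_\pm),\qquad\psi(x)=\frac{h(\phi(x))}{1+\operatorname{dist}(x,A)}.$$

Then $A$ is homeomorphic to $E$, $\psi\circ s=h$ on $E$, and (a) holds.

Let $G$ consist of the pairs $(s(t),s(t'))$, where $(t,t')$ is a bounded gap of $E$. Property (b) holds because $h$ decreases across gaps and $s$ is uniformly continuous on $E$.

Finally, deleting finitely many gaps from $[t_-,t_+]$ leaves intervals $[t_l,t_l']$, possibly degenerate, with endpoints in $E$ and with arbitrarily small maximal length. As $h$ is Lipschitz, the pairs $(s(t_l),s(t_l'))$ give (c). □

Fix a sequence $\{z_N\}$ in $K\setminus\{a_-,a_+\}$ whose accumulation set is $K$. For $N=1,2,\dots$, write down a $2^{-N}$-chain followed by the pair $(z_N,z_N)$. We call the resulting sequence $\{(\bar a_l,\bar b_l)\}$ a *plan*. It has three properties:

**(P₁)** $\|\bar b_l-\bar a_l\|\to0$, $\sum_l(\psi(\bar b_l)-\psi(\bar a_l))^2<\infty$, and $\{\bar a_l\}$ has accumulation set $K$. Moreover, $\bar a_l,\bar b_l\in A$ unless $\bar a_l=\bar b_l$.

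**(P₂)** $\psi(\bar b_l)>\psi(\bar a_{l+1})$ for all $l$.

**(P₃)** If $(b,a)$ is an accumulation point of $\{(\bar b_l,\bar a_{l+1})\}$ and $\psi(b)=\psi(a)$, then $a=b\in A$.

Properties (P₂) and (P₃) use only (a) and (b), since each $(\bar b_l,\bar a_{l+1})$ lies in $G$ or has the form $(a_+,z_N)$ or $(z_N,a_-)$.

**Lemma 4.2** *Let $A$ be compact and totally disconnected, let $\psi$ be Lipschitz, and let a bounded sequence of pairs $(a_i,b_i)$ satisfy (P₂) and (P₃). There are Lipschitz functions $\psi_1,\psi_2,\dots$ that separate the points of $\mathbb R^n$ and satisfy $\psi_j(a_{i+1})\le\psi_j(b_i)$ for all $i,j$. Each $\psi_j-\psi$ is locally constant on a neighborhood of $A$.*

**Proof** Let $x\ne y$. The totally disconnected compact set $A\cup\{x,y\}$ splits into two disjoint compact sets, one containing $x$ and the other $y$. Take a Lipschitz $\chi:\mathbb R^n\to[0,1]$ equal to $0$ near the first and to $1$ near the second.

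By (P₂), (P₃) and compactness, there is $c>0$ such that $\psi(b_i)-\psi(a_{i+1})\ge c$ whenever $\chi(b_i)\ne\chi(a_{i+1})$. Thus $\psi$ and $\psi+c\chi$ both satisfy the required inequalities, and at least one of them separates $x$ from $y$. The pairs separated by a given function form an open set, so countably many functions suffice. □

**Theorem 4.1** *Let $f$ be coercive and of class $C^1$, and let $K\subset\operatorname{bd}(\operatorname{arg\,min}f)$ be long. Fix $\sigma>0$ and parameters satisfying (H₄). There are a quasi distance satisfying (H₃), summable errors, and an infinite run of (IPAQ) with $\Omega=K$.*

**Proof** Apply Lemma 4.2 to a plan, and let $p^0,p^1,\dots$ be the sequence $\bar a_1,\bar b_1,\bar a_2,\bar b_2,\dots$. For each $j$, the function $\psi_j-\psi$ takes the same value at $\bar a_l$ and $\bar b_l$ when $l$ is large. Hence (P₁) gives

$$S_j:=\sum_k[\psi_j(p^{k+1})-\psi_j(p^k)]_+^2<\infty.$$

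Put $\beta=\sigma/\lambda_+$. Choose $c_j>0$ such that $c_j\psi_j$ is $\beta$-Lipschitz and $\sum_jc_j^2S_j<\infty$. Then

$$q(x,y)=\sup_jc_j[\psi_j(y)-\psi_j(x)]_+$$

satisfies (H₃), and $\sum_kq^2(p^k,p^{k+1})<\infty$.

The point $p^k$ minimizes $f$, but $f$ is not constant on any ball around it. We can therefore choose successively $x^k\ne x^{k-1}$ with $\nabla f(x^k)\ne0$ and

$$\|x^k-p^k\|+\|\nabla f(x^k)\|+f(x^k)-\min f\le2^{-k}.$$

The errors $\epsilon_{k+1}=2^{-k}+(\lambda_+/2)q^2(x^k,x^{k+1})$ are summable, and (3.1) holds. The vector $g^{k+1}=0$ belongs to $\partial_{\epsilon_{k+1}}f(x^{k+1})$ in both the limiting and the Fenchel sense. Any $u^{k+1}$ in the nonempty set $\partial q(x^k,\cdot)(x^{k+1})$ has norm at most $\sigma/\lambda_+$, so (3.2) holds. The run never stops, and $\Omega=K$. □

Every nonempty compact set is the solution set of a coercive $C^\infty$ function, which can be taken convex if the set is convex. Theorems 3.1 and 4.1 thus prove the first two rows of the table.

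## 5 The exact algorithm for lower semicontinuous functions

### 5.1 Convergence on the line

Assume (H₁)–(H₃), and suppose that a run of (EPAQ) diverges. Put $C_k=\{f\le f(x^k)\}$. If $y\in C_{k+1}$, then (1.1) gives $q(x^k,x^{k+1})\le q(x^k,y)\le\beta\|x^k-y\|$. Since $\Omega\subset C_{k+1}$, the function $\phi$ of Lemma 2.1 satisfies

$$\phi(x^{k+1})-\phi(x^k)\le d_k:=\operatorname{dist}(x^k,C_{k+1})\le\operatorname{dist}(x^k,\Omega)\to0.\tag{5.1}$$

Also, there is $T>0$ such that

$$\phi(x^{k''})-\phi(x^{k'})>T\quad\text{for some arbitrarily large }k'<k''.\tag{5.2}$$

**Theorem 5.1** *If $n=1$ and (H₁)–(H₃) hold, every run of (EPAQ) converges, whatever the parameters $\lambda_k>0$.*

**Proof** Suppose not, and take $k'<k''$ as in (5.2). Consider the indices $k'\le k<k''$ with $d_k>0$. By (5.1), the intervals $[\phi(x^k),\phi(x^k)+d_k]$ cover an interval of length $T$.

Among the intervals $I_k=(x^k-d_k,x^k+d_k)$, select a disjoint subfamily greedily by decreasing length. Each $I_j$ meets a selected $I_k$ with $d_k\ge d_j$, and then

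$$[\phi(x^j),\phi(x^j)+d_j]\subset[\phi(x^k)-2d_k,\phi(x^k)+3d_k].$$

The selected intervals therefore have total length at least $2T/5$.

Given $\delta>0$, (5.1) places these intervals in $\{x:0<\operatorname{dist}(x,\Omega)<\delta\}$ when $k'$ is large. The measure of this set tends to zero with $\delta$, a contradiction. □

### 5.2 Itineraries

**Definition 5.1** An *itinerary* around a compact set $K$ is a sequence of pairwise disjoint smooth embedded arcs $\Gamma_i\subset\mathbb R^n\setminus K$, with unit speed parametrizations $\gamma_i:[0,l_i]\to\Gamma_i$ from $a_i$ to $b_i\ne a_i$, such that:

**(I₁)** $\max_{\Gamma_i}\operatorname{dist}(\cdot,K)\to0$, and every neighborhood of a point of $K$ contains infinitely many of the arcs.

**(I₂)** There are $L\ge1$ and $C^\infty$ functions $v_i\ge0$ on $\mathbb R^n$ such that $v_i$ vanishes near $K\cup\bigcup_{j>i}\Gamma_j$, while along $\Gamma_i$ we have $v_i>0$, $\|\nabla v_i\|\le L$ and $(v_i\circ\gamma_i)'\le-1$.

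**(I₃)** The Lipschitz functions $\psi$ satisfying $\psi(a_{i+1})\le\psi(b_i)$ for all $i$ separate the points of $K$.

The itinerary is *convex* if the $v_i$ are convex. It is *symmetric* if (I₃) holds with equalities.

**Proposition 5.1** *Given an itinerary around $K$ and $0<\lambda_-\le\lambda_+$, there are a coercive $C^\infty$ function $f$ and a quasi distance satisfying (H₃) with the following property. Every run of (EPAQ) that starts at $a_1$ and satisfies (H₄) has $\Omega=K$ and never meets the Stop Criterion.*

*One can arrange that $\operatorname{arg\,min}f=K$ or, if the itinerary is convex, that $f$ is convex. If the itinerary is symmetric, $q$ can be taken symmetric.*

**Proof** *The objective.* Choose $0<\rho_i<\min\{1,\|a_i-b_i\|\}$ so small that the closed $\rho_i$-neighborhoods $U_i$ of the arcs $\Gamma_i$ are pairwise disjoint and miss $K$. Require also that on $U_i$ we have $v_i>0$, $\|\nabla v_i\|\le3L/2$ and $v_j=0$ for $1\le j<i$. Put $r_i=\min\{\rho_j:|j-i|\le1\}$.

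Let $v_0\ge0$ be a coercive $C^\infty$ function whose zero set is the compact set $K\cup\bigcup_iU_i$. In the convex case, take instead a convex one whose zero set is a ball containing this set. Define

$$f=v_0+\sum_{i\ge1}\kappa_iv_i,\qquad m_i=\kappa_i\min_{U_i}v_i.$$

On $U_i$ only the terms of index at least $i$ are present. Hence, if the numbers $\kappa_i>0$ decrease fast enough, $f$ is $C^\infty$ and

$$\|\nabla f\|\le2L\kappa_i\ \text{ on }U_i,\qquad(f\circ\gamma_i)'\le-\kappa_i/2,\tag{5.3}$$

$$m_i\le f<\lambda_-r_i^2/2\ \text{ on }U_i,\qquad f\le m_i/2\ \text{ on }U_{i+1}.\tag{5.4}$$

*The quasi distance.* Let $\beta=5L$, and choose $\eta_i\in(0,1)$ with $3\lambda_+\eta_i<m_i$. A *route* is a finite succession of moves of three kinds:

- a *walk* from any $x$ to any $y$, at cost $\beta\|x-y\|$;
- a *ride* from $\gamma_i(s)$ to $\gamma_i(s')$, at cost $|s-s'|$;
- a *flight* from $b_i$ to $a_{i+1}$, at cost $\eta_i$.

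In the symmetric case, reverse flights are allowed at the same cost. Let $q(x,y)$ be the infimum of the costs of routes from $x$ to $y$. The triangle inequality and (1.2) are clear.

If $x\notin K$, some ball around $x$ contains only finitely many endpoints of arcs. Routes from $x$ that use a flight therefore have cost bounded away from zero. The other routes to $y$ cost at least $\|x-y\|$, so $q(x,y)>0$ for $y\ne x$.

If $x\ne y$ both lie in $K$, take a 1-Lipschitz $\psi$ from (I₃) that separates them. No move increases $\psi$ by more than its cost, so $q(x,y)+q(y,x)>0$. Thus (H₃) holds.

*One step.* Let $x\in\Gamma_i$, let $\lambda\in[\lambda_-,\lambda_+]$, and let $y$ minimize $F=f+(\lambda/2)q^2(x,\cdot)$. We claim that $y\in\Gamma_i\cup\Gamma_{i+1}$.

From $F(y)\le f(x)$ and (5.4) we get $q(x,y)<r_i$. On a route from $x$ of cost less than $r_i$, a first flight must leave from an endpoint of $\Gamma_i$. After landing, no other endpoint is within reach, so any further flight reverses the preceding one. The route thus stays in $U_{i-1}\cup U_i\cup U_{i+1}$, where $U_0=\emptyset$. As $f(y)\le f(x)$, (5.4) gives $y\in U_j$ with $j\in\{i,i+1\}$.

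Suppose that $y\notin\Gamma_j$. On each such route to $y$, the last stop lying on an arc belongs to $\Gamma_j$, and only walks follow it. By compactness there is $p=\gamma_j(s)$ with

$$q(x,y)\ge q(x,p)+\beta\tau,\qquad\tau=\|y-p\|\in(0,\rho_j).$$

If $s+\beta\tau\le l_j$, put $z=\gamma_j(s+\beta\tau)$. Then $q(x,z)\le q(x,y)$, and (5.3) gives

$$f(z)\le f(p)-\tfrac52L\kappa_j\tau<f(p)-2L\kappa_j\tau\le f(y).$$

Otherwise put $z=a_{j+1}$. Then $q(x,z)\le q(x,y)+\eta_j$, and (5.4) gives

$$F(z)\le F(y)-\tfrac12m_j+\tfrac32\lambda_+\eta_j<F(y).$$

Both cases contradict the minimality of $y$, which proves the claim.

*The whole run.* The gradient of $f$ does not vanish on the compact arc $\Gamma_i$. Comparing $y$ with $x-t\nabla f(x)$ for small $t>0$, and using (1.2), we see that every step from $\Gamma_i$ lowers $f$ by at least some constant $c_i>0$. The run therefore spends a finite positive number of iterations on each arc in turn, and it never meets the Stop Criterion. By (I₁), $\Omega=K$. □

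### 5.3 Dimension at least two

**Theorem 5.2** *Let $n\ge2$, let $K\subset\mathbb R^n$ be long and nowhere dense, and let $0<\lambda_-\le\lambda_+$. There are a coercive $C^\infty$ function $f$ with $\operatorname{arg\,min}f=K$, a quasi distance satisfying (H₃), and a starting point from which every run of (EPAQ) satisfying (H₄) has $\Omega=K$.*

**Proof** Put $W_\delta=\{x:0<\operatorname{dist}(x,K)<\delta\}$. We first find data as in Lemma 4.1, with (c) replaced by the following property.

(c′) For every $\delta>0$ there is a chain each of whose pairs can be approximated arbitrarily well by pairs of points lying in a common component of $W_\delta$.

If $K$ is totally disconnected, use Lemma 4.1. For each pair $(\bar a,\bar b)$ of a $\delta$-chain, the set $B(\bar a,\delta)\setminus K\subset W_\delta$ is dense in the ball and connected, by Proposition 2.2(a).

Otherwise $K$ has a component $K'$ of diameter $c>0$. Let $P_m$ be the component of $\{\operatorname{dist}(\cdot,K)\le1/m\}$ containing $K'$, and let $Q_m$ be the boundary of the unbounded component of $\mathbb R^n\setminus P_m$. By Proposition 2.2(b), $Q_m$ is connected. It has diameter at least $c$, and all its points are at distance $1/m$ from $K$.

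Pick two points of $Q_m$ at distance at least $c$. Along a subsequence they converge to distinct points $a_-,a_+\in K$. Neither is isolated in $K$, since otherwise $Q_m$ would shrink to it. Take

$$A=\{a_-,a_+\},\qquad G=\emptyset,\qquad\psi(x)=\frac{\|x-a_-\|}{\|x-a_-\|+\|x-a_+\|}.$$

Then (a) and (b) hold, and the chain consisting of the single pair $(a_-,a_+)$ gives (c′).

We now build the arcs in stages. At stage $N$, choose $\delta_N\le2^{-N}$ so that $W_{\delta_N}$ misses all earlier arcs. Take a chain given by (c′), and append $(z_N,z_N)$ as in a plan. The resulting sequence of pairs satisfies (P₂) and (P₃).

Move the points of the chain by less than $\delta_N$, so that they become distinct and each pair lies in one component of $W_{\delta_N}$. Join the pairs by disjoint smooth arcs in $W_{\delta_N}$, using Proposition 2.2(c). Replace $(z_N,z_N)$ by a short segment in $B(z_N,\delta_N)\setminus K$ that misses the other arcs.

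Make these perturbations so small that $\psi$ changes at each endpoint by less than half of the adjacent difference in (P₂). These differences are known at stage $N$, because the next chain starts at $a_-$. The endpoints then satisfy (P₂) and (P₃), and Lemma 4.2 gives (I₃). Property (I₁) holds by construction.

For (I₂), take $v_i\ge0$ supported in a thin neighborhood of $\Gamma_i$ and equal to $1+l_i-s$ near $\Gamma_i$. Here $s$ is the arclength parameter of the nearest point on a slight prolongation of the arc. This works with $L=1$, and Proposition 5.1 applies. □

Theorems 3.1, 5.1 and 5.2 prove the third row of the table.

## 6 The exact algorithm for convex functions

### 6.1 Dimension at least three

The construction removes many shallow caps from a convex body, with a total depth much larger than the thickness lost. The same effect, combined with rapidly decreasing function values, underlies the convex counterexample of Bolte et al. (2010, Theorem 36). Here the caps must also follow the level sets of $\psi$, and this is where $n\ge3$ is used.

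**Theorem 6.1** *Let $n\ge3$, let $K$ be a long subset of the boundary of a convex body $C\subset\mathbb R^n$, and let $0<\lambda_-\le\lambda_+$. There are a convex coercive $C^\infty$ function $f$, a quasi distance satisfying (H₃), and a starting point from which every run of (EPAQ) satisfying (H₄) has $\Omega=K$.*

**Proof** We construct a convex itinerary. Assume $B(0,r)\subset C\subset B(0,R)$, and let $\mu$ be the gauge of $C$. For $l\ge1$ put

$$\mu_l(x)=(1-2^{-l})\mu(x)+2^{-l}\frac{\|x\|}{2R},\qquad\tau_l=2^{-l-3}.$$

Since $\|x\|/R\le\mu(x)\le\|x\|/r$, we have

$$\mu/2\le\mu_l\le\mu,\qquad\mu_l\le(1-2\tau_l)\mu_{l+1}.\tag{6.1}$$

Fix a plan for $K$. Using the radial homeomorphism from $S^{n-1}$ onto $\operatorname{bd}C$, choose connected, relatively open sets $V_l\subset\operatorname{bd}C$ that contain $\bar a_l$ and $\bar b_l$ and have diameters tending to zero. By (P₂) there are $\zeta_l>0$ with

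$$\zeta_l+\zeta_{l+1}<\psi(\bar b_l)-\psi(\bar a_{l+1}).$$

We may also require that $\Lambda_l:=\psi(\bar b_l)-\psi(\bar a_l)-2\zeta_l$ be positive whenever $\psi(\bar b_l)>\psi(\bar a_l)$. Each pair of the plan will be replaced by a finite block of radial segments.

*The directions of block $l$.* Suppose first that $\psi(\bar b_l)>\psi(\bar a_l)$, and fix an integer $m\ge6\Lambda_l/\tau_l$. As $n-1\ge2$, Proposition 2.2(c) provides $m$ disjoint arcs in $V_l$, each joining $\{\psi<\psi(\bar a_l)+\zeta_l\}$ to $\{\psi>\psi(\bar b_l)-\zeta_l\}$. Call them *lanes*, and number them modulo $m$.

If $p,p'$ lie on different lanes and $\nu\in\partial\mu_l(p)$, then

$$\mu_l(p')-\langle\nu,p'\rangle\ge\frac{2^{-l}}{2R}\Big(\|p'\|-\frac{\langle p,p'\rangle}{\|p\|}\Big)>0.$$

By compactness there is $\delta\in(0,1)$ such that $\langle\nu,p'\rangle\le(1-\delta)\mu_l(p')$ for all such $p,p',\nu$.

Choose an integer $J$ so large that $h=\Lambda_l/J$ is at most $\min\{\tau_l/2,\delta/6\}$ and at most the value of $h$ in the preceding block. For $0\le j\le J$, take $p_j$ on lane $j$ with

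$$\psi(p_j)=\psi(\bar a_l)+\zeta_l+jh.$$

If instead $\psi(\bar b_l)\le\psi(\bar a_l)$, put $J=0$, $m=1$ and $p_0=\bar a_l$, and take any positive $h\le\tau_l/2$ not exceeding its preceding value. In both cases

$$\psi(p_0)\le\psi(\bar a_l)+\zeta_l,\qquad\psi(p_J)\ge\psi(\bar b_l)-\zeta_l.\tag{6.2}$$

*The segments.* Put $P_j=p_j/\mu_l(p_j)$ and $\alpha_j=1-3jh/m\in[1-\tau_l/2,1]$. The $j$th segment of the block runs from $\alpha_jP_j$ to $(\alpha_j-h)P_j$. Take $\nu_j\in\partial\mu_l(p_j)$. Then

$$\langle\nu_j,\cdot\rangle\le\mu_l,\qquad\langle\nu_j,P_j\rangle=1,\qquad\|\nu_j\|\le1/r,\qquad r\le\|P_j\|\le2R.$$

We claim that

$$\langle\nu_j,x\rangle\le\alpha_j-3h\quad\text{if $x$ lies in $C$ or on a later segment.}\tag{6.3}$$

There are three cases.

- On a later segment of the same block and lane, $\mu_l(x)\le\alpha_j-3h$.
- On a later segment of the same block and another lane, $\langle\nu_j,x\rangle\le(1-\delta)\alpha_j\le\alpha_j-3h$.
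- In $C$ or in a later block, $\mu_{l+1}(x)\le1$. Then (6.1) gives $\mu_l(x)\le1-2\tau_l\le\alpha_j-3h$.

By (6.3), each segment is at distance at least $2rh$ from $C$ and from all later segments. Block $l$ lies within $o(1)$ of $\bar a_l$, so (I₁) holds.

*Property (I₂).* Let $\Theta$ be convex and $C^\infty$, with $\Theta(t)=0$ for $t\le-h/2$ and $\Theta(t)=t$ for $t\ge h/2$. Attach to the $j$th segment the convex function

$$v(x)=2R\,\Theta(\langle\nu_j,x\rangle-\alpha_j+2h).\tag{6.4}$$

By (6.3), it vanishes near $K$ and near the later segments. On its own segment the argument of $\Theta$ lies in $[h,2h]$, so the derivative of $v$ along the segment is $-2R/\|P_j\|\le-1$. Hence (I₂) holds with $L=2R/r$.

*Property (I₃).* Number all the segments consecutively as $[a_i,b_i]$, with corresponding values $h_i$. On $K\cup\{a_i,b_i:i\ge1\}$ define $\tilde\psi(x)=\psi(x/\mu(x))$, except that $2h_i$ is added at $x=b_i$.

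The map $x\mapsto x/\mu(x)$ is Lipschitz on $\{\mu\ge1\}$. Since the $h_i$ are nonincreasing, $b_i$ is at distance at least $rh_i$ from every other point of the domain of $\tilde\psi$. Thus $\tilde\psi$ is Lipschitz. Extend it to $\mathbb R^n$, and note that $\tilde\psi=\psi$ on $K$.

Within a block, $\tilde\psi(b_i)-\tilde\psi(a_{i+1})=h_i>0$. Between blocks this difference is positive by (6.2) and the choice of $\zeta_l$. The pairs $(b_i,a_{i+1})$ within blocks accumulate only at points $(a,a)$ with $a\in A$. Those between blocks have the same accumulation points as the pairs $(\bar b_l,\bar a_{l+1})$.

So (P₂) and (P₃) hold for $\tilde\psi$, and Lemma 4.2 gives (I₃). Proposition 5.1 completes the proof. □

Divergence does not require asymmetry.

**Example 6.1** Let $K=\{(0,0)\}\times[0,1]\subset\mathbb R^3$. For block $l\ge1$, put $\tau=2^{-l}$, $m=12\cdot2^l$ and $h=1/J$, where the integer $J$ is so large that $3h\le\tau(1-\cos(2\pi/m))$. Let $t_j=jh$ if $l$ is odd and $t_j=1-jh$ if $l$ is even. For $0\le j<J$ set

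$$e_j=(\cos(2\pi j/m),\sin(2\pi j/m)),\qquad\alpha_j=2\tau-3jh/m\in[7\tau/4,2\tau],$$

and take the segment from $(\alpha_je_j,t_j)$ to $((\alpha_j-h)e_j,t_{j+1})$.

With $\nu_j=(e_j,0)$ and $C=K$, inequality (6.3) holds. Indeed, the three cases give the bounds $\alpha_j-3h$, $\alpha_j\cos(2\pi/m)$ and $\tau$. Formula (6.4) with $R=1$ gives (I₂), and (I₁) is clear. The third coordinate separates the points of $K$ and is unchanged by every flight, so the itinerary is convex and symmetric.

Proposition 5.1 gives a convex coercive $C^\infty$ function and a *distance* satisfying (1.2) for which (EPAQ) accumulates at every point of the segment $K$.

### 6.2 Convergence in the plane

The next lemma excludes such constructions in the plane.

**Lemma 6.1** *For every $\theta>0$ there is $\varepsilon\in(0,1/2]$ with the following property. Suppose that points $(y_i,z_i)\in[0,1]\times[0,\varepsilon]$ and weights $0<w_i\le\varepsilon$, $1\le i\le N$, satisfy for all $i<j$*

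$$w_i+\dots+w_{j-1}\le|y_i-y_j|+|z_i-z_j|,\tag{6.5}$$

$$z_i-z_j\ge w_i-\varepsilon|y_i-y_j|.\tag{6.6}$$

*Then $\sum_iw_i\le\theta$.*

**Proof** Let $M$ be given by Proposition 2.1 for $\delta=\theta/48$. Take $\varepsilon\le1/2$ with $\varepsilon<\theta/(48M(5M+2))$. Put $t_i=\sum_{j<i}w_j$. By (6.5), $t_{N+1}\le1+2\varepsilon\le2$. Suppose that $t_{N+1}>\theta$.

*Merging points.* Put $i_1=1$. Given $i=i_m\le N$, let $j\in[i,N]$ be the largest index with $|y_j-y_i|\le(t_j-t_i)/2$. Set

$$i_{m+1}=j+1,\qquad(Y_m,Z_m,T_m)=(y_i,z_i,t_i),\qquad W_m=t_{j+1}-t_i.$$

Write $D=t_j-t_i$. If $j>i$, then (6.5) gives $|z_i-z_j|\ge D/2$ and (6.6) gives $z_i-z_j>-D/2$. Hence $z_i-z_j\ge D/2$, which also holds if $j=i$. In particular $W_m=D+w_j\le3\varepsilon$.

For $l>j$, applying (6.6) to the pair $j,l$ yields

$$z_i-z_l\ge D/2+w_j-\varepsilon(|y_i-y_l|+D/2)\ge W_m/4-\varepsilon|y_i-y_l|.$$

Together with the maximality of $j$, this shows that for $m<m'$

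$$|Y_m-Y_{m'}|\ge\tfrac12(T_{m'}-T_m),\qquad Z_m-Z_{m'}\ge\tfrac14W_m-\varepsilon|Y_m-Y_{m'}|.\tag{6.7}$$

*A Lipschitz function.* The intervals $[T_m-W_m,T_m+W_m]$ cover $[0,t_{N+1}]$. By Vitali's covering lemma, a disjoint subfamily, indexed by $S$, satisfies $\sum_SW_m>\theta/6$. For $m\in S$ define

$$H(y)=T_m+y-Y_m\quad\text{on}\quad I_m=[Y_m,Y_m+W_m/4]\subset[0,2].$$

Let $m\ne m'$ be in $S$, and let $y\in I_m$, $y'\in I_{m'}$. Since $|T_m-T_{m'}|\ge W_m+W_{m'}$, (6.7) gives

$$|y-y'|\ge\tfrac12|Y_m-Y_{m'}|\ge\tfrac14|T_m-T_{m'}|,\qquad|H(y)-H(y')|\le\tfrac54|T_m-T_{m'}|.\tag{6.8}$$

So $H$ is well defined and extends to a 5-Lipschitz function on $[0,2]$.

*Extracting a subfamily.* Apply Proposition 2.1. The images $H(I_m)$ are disjoint and have lengths $W_m/4$. The indices $m\in S$ for which $I_m$ misses every $E_i$ therefore have total weight at most $4\delta=\theta/12$. Consequently, a single $E_i$ meets $I_m$ for all $m$ in a set $S'\subset S$ with $\sum_{S'}W_m\ge\theta/(12M)$.

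Choosing $y,y'\in E_i$ in (6.8), we get

$$|Y_m-Y_{m'}|\le\tfrac52M|T_m-T_{m'}|\qquad(m,m'\in S').$$

Summing the second inequality of (6.7) over consecutive elements of $S'$ now gives

$$\varepsilon\ge\tfrac14\Big(\frac{\theta}{12M}-3\varepsilon\Big)-5M\varepsilon.$$

This contradicts the choice of $\varepsilon$. □

**Theorem 6.2** *Let $n=2$, assume (H₁)–(H₃), and let $f$ be convex, or merely quasiconvex. Then every run of (EPAQ) converges, whatever the parameters $\lambda_k>0$.*

**Proof** Suppose not, and use the notation of (5.1) and (5.2). The set $C=\bigcap_kC_k$ is compact and convex, and it contains $\Omega$. When $d_k>0$, projection onto $C_{k+1}$ gives a unit vector $\nu_k$ with

$$\langle\nu_k,x^k-x\rangle\ge d_k\quad\text{for all }x\in C_{k+1}.\tag{6.9}$$

Put $\theta=T/(1+2\pi\operatorname{diam}C)$, and take $\varepsilon$ from Lemma 6.1.

*Localization.* Divide the unit circle into $m\ge4$ equal closed arcs $\Sigma_l$, where $\tan(\pi/m)\le\varepsilon$. Let $F_l$ be the set of points of $C$ having an outer normal in $\Sigma_l$.

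If $C$ has interior, the $F_l$ are boundary arcs, and almost every boundary point lies in at most two of them. If $C$ is a segment, at most four of them are not singletons. In either case $\sum_l\operatorname{diam}F_l\le2\pi\operatorname{diam}C$. The numbers $s_l=\operatorname{diam}F_l+1/m$ therefore satisfy $\theta\sum_ls_l\le T$.

For a given $l$, use orthonormal coordinates $(y,z)$ with the $z$-axis pointing to the midpoint of $\Sigma_l$. For $\nu\in\Sigma_l$ and $w\ge0$,

$$\langle\nu,x-x'\rangle\ge w\quad\Longrightarrow\quad z-z'\ge w-\varepsilon|y-y'|.\tag{6.10}$$

Taking $w=0$ shows that $F_l$ lies in the interior of a coordinate rectangle $R_l$ of width $s_l$ and height $\varepsilon s_l$. By (6.9), the iterates with $\nu_k\in\Sigma_l$ accumulate only in $F_l$. So, for all large $k$, the condition $\nu_k\in\Sigma_l$ implies $x^k\in R_l$ and $d_k\le\varepsilon s_l$.

*One ascent of $\phi$.* Take large $k'<k''$ as in (5.2). List as $k_1<\dots<k_{N+1}=k''$ the indices $k\in[k',k'']$ such that $\phi(x^j)>\phi(x^k)$ whenever $k<j\le k''$.

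Then $\phi(x^{k_1})\le\phi(x^{k'})$, and $\phi(x^{k_{i+1}})$ is the minimum of $\phi(x^j)$ over $k_i<j\le k''$. By (5.1), the weights $w_i=\phi(x^{k_{i+1}})-\phi(x^{k_i})$ satisfy

$$0<w_i\le d_{k_i},\qquad\sum_{i=1}^Nw_i>T.$$

Hence, for some $l$, the indices with $\nu_{k_i}\in\Sigma_l$ have total weight greater than $\theta s_l$.

Keep only these indices, and rescale $R_l$ and the weights by $1/s_l$. Condition (6.5) holds because $\phi$ is 1-Lipschitz. Condition (6.6) follows from (6.9) and (6.10). This contradicts Lemma 6.1. □

Theorems 3.1, 5.1, 6.1 and 6.2 prove the last row of the table.

## 7 Application to the traveler problem

In the model of Papa Quiroz et al. (2023), $x^k$ is the place visited in period $k$, $q$ is the travel cost, and $f$ is the shortfall of utility from its best value. Thus $\Omega$ consists of the places near which the traveler keeps returning. Their example uses a piecewise linear cost on the line. Over the whole class of costs allowed by (H₃), and under (H₁), (H₂) and (H₄), our results read as follows.

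(i) *On a line*, a traveler who optimizes each move always settles. With a continuous utility and summable errors, the traveler may tour a Cantor set forever. A given Cantor set can be toured, for suitable utility and costs, exactly when it has positive measure.

(ii) *In the plane*, an optimizing traveler with concave utility always settles. Without concavity, every long nowhere dense set can be toured.

(iii) *In three dimensions*, concavity is no longer enough. Any compact subset of a sphere that contains an arc, such as a union of continents and isolated islands, is the tour of an optimizing traveler with smooth concave utility and suitable costs.

## 8 Conclusions

Under coercivity and the one-sided bound (1.2), we have identified the accumulation sets of the exact and inexact proximal algorithms for the four classes in the table. The condition that replaces Ostrowski's connectedness is that the set can be mapped onto an interval by a Lipschitz function. Errors enlarge the family of possible sets only in dimension one and, for convex objectives, only in dimension two.

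The quasi distances in our constructions depend on the prescribed set. We have not determined which sets occur for a given quasi distance. For symmetric $q$, Example 6.1 shows that convex problems can diverge, but we leave the full classification in that case open.
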